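# Where the Error Floor of Private FL Comes From: Tight Statistical and Oracle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for differentially private federated learning (FL) stop at an error floor, and with arbitrarily heterogeneous clients no nontrivial guarantee for the original objective exists. We ask how accurately a private method can solve a *nearby* problem, in which the weight of $k$ out of $M$ clients is removed, and we give two tight answers. For smooth non-convex losses on a ball in $\mathbb R^d$, with no bound on gradients or heterogeneity, the best error under $\epsilon$-differential privacy is $\exp(-\Theta(\epsilon k/d^2))$. For methods that make polynomially many gradient queries, the best error on well-conditioned strongly convex losses is $M^{-\Theta(\log k/\log d)}$, over a wide range of parameters. A restarted method attains this rate in $O(\log^2M)$ rounds. Any private method that does better can be used to find Brouwer fixed points, and so needs $\exp(d^{\Omega(1)})$ queries.

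## 1 Introduction

Client-level differential privacy (DP) requires that a trained model reveal little about any one client. The usual approach clips each client's update and adds noise (McMahan et al., 2018). Clipping biases the updates, and most analyses control the bias by assuming bounded gradients or bounded heterogeneity (Zhang et al., 2022; Noble et al., 2022).

A recent line of work uses error feedback to remove these assumptions (Khirirat et al., 2023; Islamov et al., 2025; Shulgin et al., 2025a). Our starting point is Fed-$\alpha$-NormEC (Shulgin et al., 2025b). With one local step, its utility bound for smooth non-convex losses has no heterogeneity term.

That result leaves two issues open. First, the server starts with an accurate copy of the average client update, and this data-dependent vector is not charged to the privacy budget. Some such concession is necessary, because one client can move the solution anywhere (Proposition 1). Second, the error stops at a floor that is inverse polynomial in the number of clients, however long the method runs.

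The first issue suggests the right goal under arbitrary heterogeneity. A private method has to ignore a few clients, so we ask it to solve the problem posed by the others. In the language of numerical analysis, we measure *backward error*. The second issue then becomes a precise question:

*If a few clients may be down-weighted, is there still an error floor, and what causes it?*

We show that privacy alone forces only an exponentially small floor. Privacy together with a limit on gradient evaluations forces a much higher one.

### 1.1 Contributions

**• A guarantee under smoothness alone.** On a ball of radius $R$, an $\epsilon$-DP method finds an $\alpha$-stationary point after removing weight $k=O(d^2\log(LR/\alpha)/\epsilon)$ (Theorem 1). The losses may be non-convex, and the size of their gradients does not enter, even logarithmically. This $k$ is optimal up to a constant factor (Theorem 2).

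**• A method with few rounds.** For strongly convex losses with condition number $\kappa$, each restart of our method multiplies the error by $4\kappa k/M$. About $\log k/\log d$ restarts are possible (Theorem 3). Every initialization is private.

**• A matching oracle lower bound.** No private method with at most $\exp(cd^{1/4})$ gradient queries has error below $M^{-O(\log k/\log d)}$, even when $\kappa=2$ (Theorem 4). This covers $(\epsilon,\delta)$-DP, trusted servers, client memory and local steps. It is our main technical result.

For example, take $d=M^{1/12}$, $k=\sqrt M$, $\kappa=2$ and $\epsilon=1$. Error $\exp(-\Theta(M^{1/3}))$ is privately achievable, and non-private gradient descent reaches it in $O(M^{1/3})$ steps. Private methods with polynomially many queries stop at $M^{-\Theta(1)}$. We know of no earlier superpolynomial oracle separation between private and non-private strongly convex optimization.

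## 2 Related Works

**Private FL and private stationary points.** Islamov et al. (2025) note that Shulgin et al. (2025a,b) depend on the initialization. Their own bound depends on $\max_i\|\nabla f_i(x^0)\|$. For Lipschitz smooth losses, Arora et al. (2023) and Murata and Suzuki (2023) obtain gradient norm $\widetilde O((\sqrt d/(M\epsilon))^{2/3})$ by privatizing gradient differences. Our inner loop uses that device. These results concern the unweighted objective and have polynomial floors.

**Paying for privacy with deleted records.** This way of measuring accuracy is established for private linear programming (Kaplan et al., 2025; Ene et al., 2025) and for real-valued statistics (Fang et al., 2022; Linder et al., 2025). Afzali et al. (2026) evaluate vector-valued black boxes privately, using a generalization of Tukey depth. We need an output that is itself stationary for one reweighted objective. Averaging solutions of subproblems does not give this.

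**Depth and center points.** Beimel et al. (2019) apply the exponential mechanism to Tukey depth. They also prove lower bounds, linear in $d$, for privately finding a point in a convex hull. The existence step of Theorem 1 adapts a classical use of fixed-point arguments, from voting theory (Greenberg, 1979), regression depth (Amenta et al., 2000) and tangent depth (Mizera, 2002). Our version also keeps the weights close to uniform. Theorem 2 uses group privacy in the manner of Hardt and Talwar (2010).

**Oracle lower bounds.** Menart and Nikolov (2025) prove polynomial oracle lower bounds for optimization through private oracles. We reduce from Brouwer's problem (Hirsch et al., 1989), in the Euclidean form due to Rubinstein (2016). Our Lemma 7 is related in spirit to the hardness of approximate Sperner problems (Gao et al., 2024).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\Pi_{\mathcal X}$ for projection onto $\mathcal X$. Clipping is $\mathrm{clip}_\tau=\Pi_{\tau\mathbb B}$. A $\rho$-net of $r\mathbb B$ is a fixed subset, of size at most $(1+2r/\rho)^d$, that comes within $\rho$ of every point of $r\mathbb B$. The letters $c,C$ denote positive absolute constants.

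**Federated optimization problem.** Client $i\in[M]$ holds $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_if_i$. For an integer $1\le k\le M/4$, define
$$W_k=\Big\{w\in[0,1]^M:\ \sum_i(1-w_i)\le k\Big\},\qquad f_w=\frac1M\sum_iw_if_i .$$
Every $w\in W_k$ has mean $\bar w\in[3/4,1]$. We consider two settings.

**Assumption 1 (non-convex setting).** Each $f_i$ is $L$-smooth, and the domain is $\mathcal X=R\mathbb B$.

**Assumption 2 (strongly convex setting).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\mathcal X=\mathbb R^d$. For every $w\in W_k$, the minimizer of $f_w$ lies in $R\mathbb B$. We put $\kappa=L/\mu$.

Stationarity is measured by the gradient mapping
$$\mathcal G_w(x)=L\,\big\|x-\Pi_{\mathcal X}\big(x-\nabla f_w(x)/L\big)\big\| ,$$
which equals $\|\nabla f_w(x)\|$ under Assumption 2.

**Definition 1 (Accuracy).** A method is *$(k,\alpha)$-accurate* on a class if, on every instance in the class, its output $\hat x\in\mathcal X$ satisfies $\min_{w\in W_k}\mathcal G_w(\hat x)\le\alpha$ with probability at least $9/10$.

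The weights are a certificate and are never released. They can be chosen to equal $1$ for all but $k+d+1$ clients, by taking a vertex of the polytope of $w\in W_k$ with the given value of $\nabla f_w(\hat x)$. Any heterogeneity assumption can be applied afterwards, since
$$\mathcal G_{\mathbf 1}(\hat x)\le\mathcal G_w(\hat x)+\frac1M\sum_i(1-w_i)\|\nabla f_i(\hat x)\| .$$

**Client-level differential privacy.** Two instances are neighbors if they differ in one $f_i$.

**Definition 2 (Client-level DP).** A method $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in E)\le e^\epsilon\Pr(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. We write $\epsilon$-DP when $\delta=0$.

**Queries.** A query is a point $x$. Its answer is $f_i(x)$ and $\nabla f_i(x)$ for *all* clients. Thus $K$ rounds with $T$ local gradient steps make at most $KMT$ queries. Our lower bounds require privacy only of the final output.

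**Why reweighting and a bounded domain are needed.** Neither can be dropped.

**Proposition 1.** *Let $\epsilon\le1$ and $\delta\le1/(10M)$.*

*(a) No $(\epsilon,\delta)$-DP method is $(0,\alpha)$-accurate with $\alpha<LR$, even for quadratic losses.*

*(b) On $\mathcal X=\mathbb R$, no $(\epsilon,\delta)$-DP method is $(k,1/(50M))$-accurate for all $1$-smooth losses with values in $[0,1/4]$.*

## 4 Fed-Depth

Both of our methods rest on one score. For $I\subseteq[M]$, let
$$K_I(x)=\{\nabla f_w(x):\ w\in W_k,\ w_i=0\text{ for all }i\in I\}.$$
This compact convex set consists of the gradients that can be formed without the clients in $I$. It shrinks as $I$ grows, and it is empty exactly when $|I|>k$. The *depth* of a set $Z\subseteq\mathbb R^d$ at $x$ is
$$\mathrm{dep}(x,Z)=\min\{|I|:\ K_I(x)\cap Z=\emptyset\}.$$
Positive depth means that some reweighted gradient lies in $Z$. Changing one client changes the depth by at most $1$, however large its gradient is.

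**Algorithm 1 (Fed-Depth).**

1. Let $\mathcal N$ be an $\alpha/(3L)$-net of $R\mathbb B$.
2. For $x\in\mathcal N$, let $Z_x=\{v:L\|x-\Pi_{\mathcal X}(x-v/L)\|\le\alpha\}$.
3. Output $x\in\mathcal N$ with probability proportional to $\exp\big(\frac\epsilon2\,\mathrm{dep}(x,Z_x)\big)$.

Algorithm 1 queries every point of the net. The second method uses depth only to initialize the server's gradient estimate, and then tracks that estimate with clipped differences.

**Algorithm 2 (Restarted Fed-Depth).** Given a number of stages $s$, set
$$x^0=0,\qquad T=\lceil\kappa\ln M\rceil,\qquad r_a=LR\Big(\frac{4\kappa k}M\Big)^a,\qquad\lambda_a=\frac{4\kappa sTr_a}{\epsilon M}.$$
For $a=0,\dots,s-1$:

1. Each client computes its memory vector $v_i=\nabla f_i(x^a)$.
2. The aggregator draws $\hat v$ from an $(r_a/M)$-net of $r_a\mathbb B$, with probability proportional to $\exp\big(\frac{\epsilon}{4s}\mathrm{dep}(x^a,\hat v+\frac{r_a}M\mathbb B)\big)$.
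3. With $y^0=x^a$ and $\mathcal Y=x^a+\frac{r_a}\mu\mathbb B$, it computes for $t=0,\dots,T-1$
$$y^{t+1}=\Pi_{\mathcal Y}\Big(y^t-\frac1L\Big[\hat v+\frac1M\sum_i\mathrm{clip}_{\kappa r_a}\big(\nabla f_i(y^t)-v_i\big)+z^t\Big]\Big),$$
where $z^t$ is fresh noise with density proportional to $\exp(-\|z\|/\lambda_a)$.
4. It sets $x^{a+1}=y^T$.

The output is $x^s$.

**Comparison to Fed-$\alpha$-NormEC.** Like that method, Step 3 privatizes the difference between a client's update and its memory. The new ingredient is Step 2. It replaces the exact initial average by a private vector that closely matches a reweighted average. Both of our algorithms assume full participation and a trusted aggregator. We count queries and rounds, and make no efficiency claim about the aggregator's depth computation.

## 5 Convergence Results

### 5.1 Unlimited Queries

**Theorem 1 (Fed-Depth).** *Algorithm 1 is $\epsilon$-DP. Under Assumption 1 or 2, it is $(k,\alpha)$-accurate whenever*
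$$k\ge\frac{2(d+1)}\epsilon\Big(d\ln\Big(1+\frac{6LR}\alpha\Big)+\ln10\Big).$$

**Theorem 2 (Statistical lower bound).** *Let $d\ge2$, $\epsilon\le1$ and $\alpha\le LR/(100d)^2$. Under either assumption, suppose an $\epsilon$-DP method is $(k,\alpha)$-accurate for losses of the form $\frac L2\|x-z_i\|^2$. Then*
$$k\ge\frac{d^2}{48\,\epsilon}\ln\frac{LR}\alpha .$$

**Discussion on Theorems 1 and 2.** Each further digit of accuracy costs $\Theta(d^2/\epsilon)$ clients, independently of $M$ and of the heterogeneity. Non-convex losses cost no more than quadratics. Under Assumption 1, the proof of Theorem 1 uses only that the fields $\nabla f_i$ are Lipschitz. It therefore applies equally to Lipschitz local updates $(x-\mathcal T_i(x))/\gamma$, as considered by Shulgin et al. (2025b).

### 5.2 Few Queries

**Theorem 3 (Restarted Fed-Depth).** *The sequence of all vectors $\hat v$ and all iterates of Algorithm 2 is $\epsilon$-DP. The algorithm makes at most $s(T+1)$ queries. Under Assumption 2, if*
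$$k\ge\frac{8s}\epsilon\,\max\{(d+1)^s,\ \kappa T\}\,\big(d\ln(3M)+\ln(20sT)\big),\tag{1}$$
*then it is $(k,\alpha)$-accurate with $\alpha=LR\,(4\kappa k/M)^s$.*

**Discussion on Theorem 3.** Each stage gains a factor $4\kappa k/M$ in accuracy and loses a factor $d+1$ in depth. Algorithm 1 loses that factor only once, because it searches for a fixed point directly. The next theorem shows that the repeated loss is unavoidable.

**Theorem 4 (Oracle lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\max\{C,C\ln^2k\}\le d\le k\le M/4$, $\epsilon\le1$ and $\delta\le1/(20k)$. Suppose an $(\epsilon,\delta)$-DP method makes at most $\exp(cd^{1/4})$ queries and is $(k,\alpha)$-accurate under Assumption 2 with $\kappa=2$. Then*
$$\alpha\ge LR\cdot M^{-C\ln k/\ln d}.$$

**Discussion on Theorem 4.** The hard instance has $O(\log k/\log d)$ blocks of variables at decreasing scales. At a stationary point of $f_w$, each block records how the weight is spread over $B\approx\sqrt d$ buckets of clients. A selector reads the block and switches off all but $\sqrt B$ buckets for the later blocks, while keeping some weight alive.

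After all the selections, at most $B$ clients influence the last block, which then exposes one of them. A private method must therefore make a selector fail. We build the selector so that every failure reveals a fixed point of a hard Brouwer map. The instance has uniformly bounded heterogeneity, so the classical assumptions do not remove the obstacle.

### 5.3 The Two Error Floors

**Corollary 1.** *Let $\epsilon=1$, $\delta=0$, $d\ge\ln^5M$ and $d^6\le k\le\sqrt M$, with $M$ large. Under Assumption 2 with $\kappa=2$, the optimal error $\alpha$ of a private $(k,\alpha)$-accurate method satisfies*
$$\ln\frac{LR}\alpha=\begin{cases}\Theta(k/d^2)&\text{with unlimited queries},\\[2pt]\Theta(\ln M\,\ln k/\ln d)&\text{with any query budget between }C\ln^2M\text{ and }\exp(cd^{1/4}).\end{cases}$$

Here $\exp(cd^{1/4})$ exceeds every fixed polynomial in $M$. So $O(\log^2M)$ rounds without local steps already give the best exponent, up to a constant factor, that any polynomial amount of local training can give.

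## 6 Conclusion

Private FL admits guarantees under arbitrary heterogeneity once a few clients may be down-weighted. The statistical error floor is then exponentially small. Methods with a feasible number of gradient queries face a much higher floor, caused by the hardness of finding fixed points. We determined both floors up to constants in the exponent.

Two questions remain open. One is whether $(\epsilon,\delta)$-DP reduces the factor $d^2$ in Theorem 1. The other is whether the rate of Theorem 3 can be attained in polynomial time with secure aggregation.

## References

- M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
- N. Amenta, M. Bern, D. Eppstein, S.-H. Teng. Regression depth and center points. *Discrete Comput. Geom.*, 2000.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
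- Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. *STOC*, 2017.
- A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. arXiv:2507.10946, 2025.
- J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.
- R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. *FOCS*, 2024.
- J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica*, 1979.
- M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
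- R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. *STOC*, 2025.
- S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, P. Richtárik. Clip21: Error feedback for gradient clipping. arXiv:2305.18929, 2023.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
- H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. *ICLR*, 2018.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.
- I. Mizera. On depth and deep points: A calculus. *Ann. Statist.*, 2002.
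- T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.
- M. Noble, A. Bellet, A. Dieuleveut. Differentially private federated learning on heterogeneous data. *AISTATS*, 2022.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- E. Shulgin, S. Khirirat, P. Richtárik. Smoothed normalization for efficient distributed private optimization. arXiv:2502.13482, 2025a.
- E. Shulgin, G. Malinovsky, S. Khirirat, P. Richtárik. First provable guarantees for practical private FL: Beyond restrictive assumptions. arXiv:2512.21521, 2025b.
- X. Zhang, X. Chen, M. Hong, Z. S. Wu, J. Yi. Understanding clipping for federated learning: Convergence and client-level differential privacy. *ICML*, 2022.

## A Useful Lemmas

We use the following standard facts (McSherry and Talwar, 2007; Dwork and Roth, 2014).

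- Privacy parameters add under adaptive composition.
- Changing $j$ clients changes the probabilities of an $\epsilon$-DP method by a factor of at most $e^{j\epsilon}$.
- Let a score $q$ on a finite set $\mathcal N$ change by at most $1$ between neighbors. Then sampling proportionally to $e^{\epsilon q/2}$ is $\epsilon$-DP. With probability at least $1-\beta$, the sample has score at least $\max q-\frac2\epsilon\ln(|\mathcal N|/\beta)$.

The first two lemmas give the basic properties of depth.

**Lemma 1.** *For fixed $x$ and $Z$, $\mathrm{dep}(x,Z)$ changes by at most $1$ between neighbors.*

*Proof.* Let the instances differ at client $i$, and suppose $K_I(x)$ misses $Z$ in the first. Then so does its subset $K_{I\cup\{i\}}(x)$, which is the same set in both instances. The argument is symmetric. ∎

**Lemma 2.** *If $Z$ is convex and $\mathrm{dep}(x,Z)\ge D>0$, then some $v\in Z$ has $\mathrm{dep}(x,\{v\})\ge D/(d+1)$.*

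*Proof.* Consider the finitely many convex sets $K_I(x)\cap Z$ with $|I|<D/(d+1)$. Take at most $d+1$ of them, and let $J$ be the union of their index sets. Since $|J|<D$, the set $K_J(x)\cap Z$ is nonempty, and it lies in each of the chosen sets. By Helly's theorem, the whole family has a common point $v$. ∎

Next, Lemma 3 gives a point that can be made stationary whichever few clients are excluded.

**Lemma 3.** *Under Assumption 1 or 2, there is $x^\dagger\in R\mathbb B$ with the following property. For every $I$ with $|I|<(k+1)/(d+1)$, some $w\in W_k$ vanishing on $I$ has $\mathcal G_w(x^\dagger)=0$.*

*Proof.* Let $\mathcal C(x)$ be the intersection of the sets $K_I(x)$ over these $I$. It is convex. It is nonempty by Lemma 2, because $\mathrm{dep}(x,\mathbb R^d)=k+1$.

Over $R\mathbb B$, the graph of each $K_I$ is the image of a compact set under the continuous map $(x,w)\mapsto(x,\nabla f_w(x))$. So $\mathcal C$ has a compact graph, contained in $R\mathbb B\times G\mathbb B$ for some $G$. Kakutani's theorem, applied on this product to
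$$(x,v)\mapsto\{\Pi_{R\mathbb B}(x-v/L)\}\times\mathcal C(x),$$
gives $x^\dagger$ and $v^\dagger\in\mathcal C(x^\dagger)$ with $x^\dagger=\Pi_{R\mathbb B}(x^\dagger-v^\dagger/L)$.

For each such $I$, choose $w\in W_k$ vanishing on $I$ with $\nabla f_w(x^\dagger)=v^\dagger$. Under Assumption 1 this gives $\mathcal G_w(x^\dagger)=0$. Under Assumption 2, $x^\dagger$ minimizes the convex function $f_w$ over a ball that contains its global minimizer, so $\nabla f_w(x^\dagger)=0$. ∎

Finally, both lower bounds use the fact that a random vector is rarely close to a fixed subspace.

**Lemma 4.** *Let $\xi$ be uniform in the unit ball of $\mathbb R^p$, and let $U$ be a subspace of dimension at most $r<p$. Then $\Pr(\mathrm{dist}(\xi,U)\le\tau)\le2^{p/2}\tau^{p-r}$.*

*Proof.* Enlarge $U$ to dimension $r$. In suitable coordinates the event lies in $\mathbb B^r\times\tau\mathbb B^{p-r}$. Now compare volumes, using $\mathbb B^r\times\mathbb B^{p-r}\subseteq\sqrt2\,\mathbb B^p$. ∎

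## B Unlimited Queries

### B.1 Proof of Proposition 1

(a) Let $f_1=\frac L2\|x\mp MRe_1\|^2$, and let $f_i=\frac L2\|x\|^2$ for $i>1$. The two instances are neighbors, and $\mathcal G_{\mathbf 1}(x)=L\|x\mp Re_1\|$. No point has error below $LR$ on both. Accuracy and privacy would give $0.9\le0.1e+\delta$, which is false.

(b) Put $\alpha=1/(50M)$ and $p=1/(8\alpha)$. Let $\phi'$ be the $p$-periodic function equal to $\max\{0,\frac12-|x|\}-2\alpha$ on $[-p/2,p/2]$. It has mean zero. It is therefore the derivative of a periodic $1$-smooth function $\phi$, which we may take to have values in $[0,1/4]$.

Let $f_i=\phi(\cdot+U_i)$, with independent uniform $U_i\in[0,p]$. If $\phi'(\hat x+U_i)=-2\alpha$ for all $i$, then $|f_w'(\hat x)|=2\alpha\bar w>\alpha$ for every $w\in W_k$. Replacing $f_i$ by zero makes the output independent of $U_i$. So privacy gives
$$\Pr\big(\phi'(\hat x+U_i)\ne-2\alpha\big)\le e/p+\delta .$$
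The success probability is at most $M(8e\alpha+\delta)<0.9$. ∎

### B.2 Proof of Theorem 1

Privacy follows from Lemma 1.

Each $\mathcal G_w$ is $3L$-Lipschitz, since $f_w$ is $L$-smooth and projections are nonexpansive. By Lemma 3, the net point closest to $x^\dagger$ therefore has score at least $(k+1)/(d+1)$. This exceeds $\frac2\epsilon\ln(10|\mathcal N|)$, because $|\mathcal N|\le(1+6LR/\alpha)^d$.

With probability at least $9/10$, the output thus has positive score. Then $K_\emptyset(\hat x)$ meets $Z_{\hat x}$, which means that $\mathcal G_w(\hat x)\le\alpha$ for some $w\in W_k$. ∎

### B.3 Proof of Theorem 2

By scaling, let $L=R=1$.

**Step 1) Construct the instance.** Put $r=\min\{\lceil d/2\rceil,2k\}$, $j=\lceil2k/r\rceil$ and $n=rj$. Then $2k\le n\le4k\le M$ and $d-r\ge d/3$.

Draw $\xi_1,\dots,\xi_r$ independently and uniformly from $\mathbb B$. Form $r$ groups of $j$ clients. The clients in group $l$ have $z_i=\frac M{2n}\xi_l$, and all other clients have $z_i=0$. For $w\in W_k$,
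$$\nabla f_w(x)=\bar wx-\sum_l\theta_l\xi_l,\qquad\theta_l=\frac1{2n}\sum_{i\in\text{group }l}w_i,\qquad\frac14\le\sum_l\theta_l\le\frac12 .$$
The minimizer of $f_w$ lies in $\mathbb B$. For $x\in\mathbb B$, so does $x-\nabla f_w(x)$. Hence $\mathcal G_w=\|\nabla f_w\|$ on $\mathcal X$ in both settings.

**Step 2) An accurate output exposes a group.** Suppose $\|\nabla f_w(\hat x)\|\le\alpha$. Some $\theta_l$ is at least $1/(4d)$. Dividing by it shows that the event
$$E_l:\quad\mathrm{dist}\big(\xi_l,\ \mathrm{span}(\hat x,\ \xi_{l'}:l'\ne l)\big)\le4d\alpha$$
occurs.

**Step 3) Apply privacy.** If we set $z_i=0$ throughout group $l$, the output becomes independent of $\xi_l$, given the other vectors. Lemma 4 and group privacy then give
$$\Pr(E_l)\le e^{\epsilon j}\,2^{d/2}(4d\alpha)^{d/3}.$$
These $r$ probabilities sum to at least $0.9$, and $r/0.9\le2^d$. Therefore
$$1\le e^{\epsilon j}(100d\alpha)^{d/3}\le e^{\epsilon j}\alpha^{d/6}.$$
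So $j\ge\frac d{6\epsilon}\ln\frac1\alpha>1$. This rules out $r=2k$, so $r\ge d/2$. The claim follows from $k\ge rj/4$. ∎

## C Few Queries: Proof of Theorem 3

**Step 1) Privacy.** By Lemma 1, each draw of $\hat v$ is $\epsilon/(2s)$-DP. The clipped average changes by at most $2\kappa r_a/M$ between neighbors. So each inner step is DP with parameter $2\kappa r_a/(M\lambda_a)=\epsilon/(2sT)$. The parameters sum to $\epsilon$.

**Step 2) Bound the random errors.** Put $\ell=\frac{4s}\epsilon(d\ln(3M)+\ln(20s))$. Each net has at most $(3M)^d$ points. So each $\hat v$ has score within $\ell$ of the maximum, except with probability $1/(20s)$.

The norm $\|z^t\|$ has a Gamma distribution, with $\mathrm E\,e^{\|z^t\|/(2\lambda_a)}=2^d$. By Markov's inequality and (1), except with probability $1/(20sT)$,
$$\|z^t\|\le2\lambda_a\big(d+\ln(20sT)\big)\le kr_a/M .$$
All these bounds hold together with probability at least $9/10$. We assume them from now on.

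**Step 3) Analyze the inner loop.** Let $\Phi(y)=\hat v+\nabla f(y)-\nabla f(x^a)$. This is the gradient of an $L$-smooth, $\mu$-strongly convex function. Since $\|\Phi(x^a)\|\le r_a$, its zero $y^\star$ lies in $\mathcal Y$.

By smoothness, clipping is inactive on $\mathcal Y$. The map $y\mapsto y-\Phi(y)/L$ is a $(1-1/\kappa)$-contraction, so
$$\|y^{t+1}-y^\star\|\le\Big(1-\frac1\kappa\Big)\|y^t-y^\star\|+\frac{kr_a}{ML}.$$
Hence $\|y^T-y^\star\|\le(k+1)r_a/(\mu M)$ and $\|\Phi(x^{a+1})\|\le\kappa(k+1)r_a/M$.

For every $w\in W_k$,
$$\nabla f_w(x^{a+1})=\big(\nabla f_w(x^a)-\hat v\big)+\Phi(x^{a+1})-\frac1M\sum_i(1-w_i)\big(\nabla f_i(x^{a+1})-\nabla f_i(x^a)\big).$$
The last term has norm at most $\kappa kr_a/M$. Since $1+\kappa(k+1)+\kappa k\le4\kappa k$,
$$\|\nabla f_w(x^a)-\hat v\|\le r_a/M\quad\Longrightarrow\quad\|\nabla f_w(x^{a+1})\|\le r_{a+1}.\tag{2}$$

**Step 4) Bound the depth by induction.** Let $D_0=k+1$ and $D_{a+1}=D_a/(d+1)-\ell$. By (1), for every $a\le s$,
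$$D_a>k/(d+1)^s-2\ell\ge0 .$$
We claim that $\mathrm{dep}(x^a,r_a\mathbb B)\ge D_a$.

For $a=0$, this holds because $\|\nabla f_w(0)\|\le LR$ for all $w\in W_k$. Suppose it holds for $a$. Lemma 2 gives $v\in r_a\mathbb B$ with $\mathrm{dep}(x^a,\{v\})\ge D_a/(d+1)$. The net point closest to $v$ has at least this score. So $\hat v$ has score at least $D_{a+1}$, and (2) proves the claim for $a+1$.

Finally, $D_s>0$ gives $w\in W_k$ with $\|\nabla f_w(x^s)\|\le r_s$. ∎

## D The Oracle Lower Bound

### D.1 Key Lemmas

We use one external hardness result.

**Fact 1** (Rubinstein, 2016; see also Babichenko and Rubinstein, 2017). *There are absolute constants $\Lambda_0\ge1$, $\theta_0\in(0,1)$ and $c_0>0$ such that the following holds for all large $b$. Suppose a randomized algorithm, given value queries to any $\Lambda_0$-Lipschitz map $F:[0,1]^b\to[0,1]^b$, finds $y$ with $\|F(y)-y\|\le\theta_0\sqrt b$ with probability at least $2/3$. Then it makes at least $e^{c_0b}$ queries in the worst case.*

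We call such a $y$ a *solution of $F$*, and we put $\gamma=\theta_0^2/24$.

Lemma 5 is the usual random construction of list-recoverable codes.

**Lemma 5.** *Let $N,q\ge2$, $\rho\in(0,1)$ and $S=\lceil2\ln N/\ln(1/\rho)\rceil$. There are maps $h_1,\dots,h_S:[N]\to[q]$ with the following property. For any sets $J_1,\dots,J_S\subseteq[q]$ of size at most $\rho q$, at most $2q/\ln(1/\rho)$ indices $i$ satisfy $h_g(i)\in J_g$ for all $g$.*

*Proof.* Choose the maps uniformly at random, and let $m=\lceil2q/\ln(1/\rho)\rceil$. By a union bound, the probability that some choice of sets admits $m$ such indices is at most
$$2^{qS}N^m\rho^{Sm}=(2^q\rho^{m/2})^S(N\rho^{S/2})^m\le(2/e)^{qS}<1 .\qquad∎$$

Next, Lemma 6 erases a constant fraction of the buckets of a vector while keeping a constant fraction of its norm. It can fail to erase them only by solving $F$.

**Lemma 6.** *Let $F$ be as in Fact 1, and let $h:[B]\to[2b]$ split the coordinates of $\mathbb R^B$ into $2b$ buckets. There is a $(2+4\Lambda_0)$-Lipschitz map $\Gamma_h:\mathbb R^B\to\mathbb R^B$, computable with one query to $F$, such that for every $u$:*

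1. *$\Gamma_h$ multiplies each coordinate of $u$ by a factor in $[0,1]$.*
2. *$\|\Gamma_h(u)\|\ge\gamma\|u\|$.*
3. *If $\Gamma_h(u)$ is nonzero on more than $(1-\gamma)2b$ buckets, then the query made is a solution of $F$.*

*Proof.* For $y\in[0,1]^b$ and nonnegative $p\in\mathbb R^{2b}$, define
$$E(y)=b^{-1/2}(\sin y_1,\dots,\sin y_b,\cos y_1,\dots,\cos y_b),$$
$$Y(p)_l=\arcsin\min\{\sqrt b\,p_l,\ \sin1\}\qquad(l\in[b]).$$
The map $E$ is $b^{-1/2}$-Lipschitz, $Y$ is $2\sqrt b$-Lipschitz, and $Y\circ E$ is the identity. So $\hat F=E\circ F\circ Y$ is $2\Lambda_0$-Lipschitz. Its values are unit vectors with entries in $[0,b^{-1/2}]$.

Let $u^{(l)}$ be the part of $u$ in bucket $l$. For $u\ne0$, put
$$p(u)=\frac{(\|u^{(l)}\|)_{l\in[2b]}}{\|u\|},\qquad\tau(u)=(1-\gamma)\|u\|\,\hat F(p(u)),$$
and let $\tau(0)=0$. Define $\Gamma_h$ as the residual of bucketwise clipping:
$$\Gamma_h(u)^{(l)}=u^{(l)}-\mathrm{clip}_{\tau_l(u)}\big(u^{(l)}\big).$$

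Since $\|p(u)-p(u')\|\le2\|u-u'\|/\|u'\|$, the map $\tau$ is $(1+4\Lambda_0)$-Lipschitz. The clipping residual is $1$-Lipschitz in the vector and in the threshold, which gives the stated Lipschitz constant. Property 1 is immediate. Property 2 follows from $\|u-\Gamma_h(u)\|\le\|\tau(u)\|=(1-\gamma)\|u\|$.

For Property 3, write $p=p(u)$ and $z=\hat F(p)$. Both are nonnegative unit vectors. Bucket $l$ stays nonzero exactly when $p_l>(1-\gamma)z_l$. If this fails for fewer than $2\gamma b$ buckets, then
$$\langle p,z\rangle\ge(1-\gamma)(1-2\gamma)\ge1-3\gamma,$$
and so $\|p-z\|\le\sqrt{6\gamma}$. The query is $y=Y(p)$, and $F(y)=Y(z)$. Hence $\|F(y)-y\|\le2\sqrt{6\gamma b}=\theta_0\sqrt b$. ∎

Composing and smoothing these maps gives the selector.

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds for all large $B$, with $b=\lfloor\gamma\sqrt B/4\rfloor$ and $P=B^{C_1}$. Every $F$ as in Fact 1 determines a smooth map $\psi:\mathbb R^B\to[0,1]^B$ such that:*

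1. *The first and second partial derivatives of $\psi$ are bounded by $P$.*
2. *The value and derivative of $\psi$ at a point can be computed with at most $P$ queries to $F$.*
3. *If $\min_jt_j\ge-1$ and $\max_jt_j\ge P$, then some $j$ has $t_j\ge4$ and $\psi_j(t)=1$.*
4. *Given $t$ such that $\psi(t)$ has more than $\sqrt B$ nonzero entries, a solution of $F$ can be found with at most $P$ queries.*

*Proof.* **Step 1) Compose.** Apply Lemma 5 with $N=B$, $q=2b$ and $\rho=1-\gamma$. Let $\Gamma=\Gamma_{h_S}\circ\dots\circ\Gamma_{h_1}$, where $S=O(\ln B)$.

By Lemma 6, $\Gamma$ is $K$-Lipschitz with $K=(2+4\Lambda_0)^S$. It multiplies each coordinate by a factor in $[0,1]$, and $\|\Gamma(t)\|\ge\gamma^S\|t\|$. Both $K$ and $\gamma^{-S}$ are $B^{O(1)}$.

A coordinate that is nonzero in $\Gamma(t)$ lies in a nonzero bucket after each of the $S$ maps. Suppose none of the $S$ queries made in computing $\Gamma(t)$ solves $F$. Then Lemmas 5 and 6 show that $\Gamma(t)$ has at most $4b/\gamma\le\sqrt B$ nonzero entries.

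**Step 2) Smooth with few queries.** Tile $\mathbb R^B$ by cubes of side $\sigma=1/(K\sqrt B)$. Take the $B+1$ translates of this tiling by $\frac{l\sigma}{B+1}(1,\dots,1)$, for $l=0,\dots,B$.

Each coordinate of a point $t$ is closer than $\sigma/(2B+2)$ to the walls of at most one translate. So in some translate, $t$ is at least this far from the boundary of its cube.

To each cube $V$ attach a product of one-dimensional smooth bumps. Choose it to have values in $[0,1]$, to be compactly supported in the interior of $V$, and to equal $1$ at distance at least $\sigma/(2B+2)$ from the boundary. The sum of these functions lies in $[1,B+1]$. Dividing by the sum gives a smooth partition of unity $(\varphi_V)$. At most $B+1$ of its members are active near any point, and their first two derivatives are $B^{O(1)}$.

Let $\tilde\Gamma=\sum_V\varphi_V\,\Gamma(z_V)$, where $z_V$ is the center of $V$. For $t\in V$ we have $\|\Gamma(z_V)-\Gamma(t)\|\le1$, so $\|\tilde\Gamma(t)-\Gamma(t)\|\le1$. The derivatives of the $\varphi_V$ sum to zero. In differentiating $\tilde\Gamma$ at $t$, we may therefore replace $\Gamma(z_V)$ by $\Gamma(z_V)-\Gamma(t)$. So the first two derivatives of $\tilde\Gamma$ are $B^{O(1)}$. Computing $\tilde\Gamma$ and its derivative at a point takes at most $(B+1)S$ queries.

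**Step 3) Threshold.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put $\psi_j=\zeta\circ\tilde\Gamma_j$. Properties 1 and 2 hold for large $C_1$.

If $\psi_j(t)>0$, then $\Gamma_j(t)>1$. With Step 1, this gives Property 4.

For Property 3, take $C_1$ so large that $\gamma^SP\ge4\sqrt B$. Then some $j$ has $|\Gamma_j(t)|\ge4$. Since $t_j\ge-1$, it follows that $t_j\ge\Gamma_j(t)\ge4$. So $\tilde\Gamma_j(t)\ge3$ and $\psi_j(t)=1$. ∎

### D.2 Proof of Theorem 4

By scaling, let $L=4/3$, $\mu=2/3$ and $R=1$. Put $n=2k$ and $B=\lfloor\sqrt d\rfloor$. The hypotheses allow us to assume that $B$ is large. Fix $F$, and let $b$, $P$ and $\psi$ be as in Lemma 7.

**Step 1) Construct the losses.** Apply Lemma 5 with $N=n$, $q=B$ and $\rho=B^{-1/2}$. It gives maps $h_1,\dots,h_s:[n]\to[B]$, with $s=\lceil4\ln n/\ln B\rceil$, such that
$$|J_1|,\dots,|J_s|\le\sqrt B\quad\Longrightarrow\quad\big|\{i:h_a(i)\in J_a\text{ for all }a\}\big|\le B.\tag{3}$$

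Since $d\ge C\ln^2k$, we have $(s+2)B\le d$. Split $x$ into blocks $x_1,\dots,x_s\in\mathbb R^B$, a block $x_{s+1}\in\mathbb R^{2B}$, and unused coordinates. Put $t_a=x_a/\eta^a$, where $\eta\in(0,1)$ is chosen in Step 2.

For each client $i\le n$, draw a secret $\xi_i$ independently and uniformly from the unit ball of $\mathbb R^{2B}$. For $a\le s$, let $e_{i,a}$ be the basis vector of $\mathbb R^B$ with index $h_a(i)$. Let $e_{i,s+1}=\xi_i$. Define
$$g_{i,a}=\prod_{a'<a}\psi_{h_{a'}(i)}(t_{a'}),\qquad A_a=M(4BP)^a,\qquad H=6A_{s+1}.$$
Let $\omega:\mathbb R\to[-3H,3H]$ be smooth and equal to the identity on $[-H,H]$, with $|\omega'|\le1$ and $|\omega''|\le1/H$. We apply it coordinatewise. For $i\le n$, set
$$f_i(x)=\frac12\|x\|^2-\phi_i(x),\qquad\phi_i=\sum_{a=1}^{s+1}\eta^{2a}u_{i,a},\qquad u_{i,a}=A_a\,g_{i,a}\,\langle\omega(t_a),e_{i,a}\rangle .$$
For $i>n$, set $f_i(x)=\frac12\|x\|^2$.

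**Step 2) Verify Assumption 2.** Write $\mathrm{poly}(M)$ for a fixed power of $M$ that does not depend on $\eta$. Since $B^s\le Bn^4$ and $B,n\le M$, the numbers $s$, $P$, $A_a$ and $H$ are at most $\mathrm{poly}(M)$. So are the first two derivatives of $u_{i,a}$ with respect to the variables $t$.

The function $u_{i,a}$ depends only on $t_1,\dots,t_a$, and differentiating in $x_{a'}$ contributes a factor $\eta^{-a'}$. Hence
$$\big\|\eta^{-a}\nabla_{x_a}\phi_i-A_ag_{i,a}\,\omega'(t_a)\odot e_{i,a}\big\|\le\eta^2\,\mathrm{poly}(M),\tag{4}$$
where $\odot$ is the coordinatewise product.

Block $(a',a'')$ of the Hessian of $\eta^{2a}u_{i,a}$ vanishes unless $a',a''\le a$, and it carries the factor $\eta^{2a-a'-a''}$. This factor is at most $\eta$ unless $a'=a''=a$. The exceptional blocks, taken over all $a$, form a diagonal matrix with entries of size at most $A_{s+1}/H=1/6$. Thus
$$\|\nabla^2\phi_i\|\le\tfrac16+\eta\,\mathrm{poly}(M),\qquad\|\nabla\phi_i\|\le\eta\,\mathrm{poly}(M).$$

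Put $\beta=1/(100M^2)$. Choose $\eta=M^{-C_2}$, with $C_2$ an absolute constant so large that $\eta$, the right side of (4), and both terms $\eta\,\mathrm{poly}(M)$ above are at most $\beta/2$.

Then every $\nabla^2f_i$ has its spectrum in $[2/3,4/3]$. Since $\|\nabla\phi_i\|\le1$, every $f_w$ has its minimizer in $\mathbb B$. These conclusions persist if any loss is replaced by $\frac12\|x\|^2$.

**Step 3) A stationary point records the weights.** Suppose $\|\nabla f_w(x)\|\le\eta^{s+2}$ for some $w\in W_k$. Define
$$\nu_a=\frac{A_a}M\sum_{i\le n}w_ig_{i,a}e_{i,a},\qquad m_a=\frac{A_a}M\sum_{i\le n}w_ig_{i,a}.$$
Divide block $a$ of $\nabla f_w(x)$ by $\eta^a$ and use (4). This gives
$$\|\bar w\,t_a-\omega'(t_a)\odot\nu_a\|\le\beta .$$
Since $\|\nu_a\|\le A_{s+1}$ and $\bar w\ge3/4$, we get $\|t_a\|\le H$. So $\omega'(t_a)$ is the all-ones vector, and
$$\|\bar w\,t_a-\nu_a\|\le\beta\qquad\text{for all }a\le s+1.\tag{5}$$

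**Step 4) Some weight survives every selection.** We show by induction that $m_a\ge4BP$ for all $a\le s+1$. For $a=1$, this follows from $\sum_{i\le n}w_i\ge n-k\ge1$.

Suppose it holds for some $a\le s$. The entries of $\nu_a$ are nonnegative and sum to $m_a$, so one of them is at least $4P$. By (5), $t_a$ satisfies the hypothesis of Lemma 7(3).

Let $j$ be the index given there. Then $\nu_{a,j}\ge4\bar w-\beta\ge1$. Every client with $h_a(i)=j$ has $g_{i,a+1}=g_{i,a}$. Therefore $m_{a+1}\ge4BP\,\nu_{a,j}\ge4BP$.

**Step 5) Either a selector fails or a client is exposed.** Call $x$ *crowded* if $\psi(t_a)$ has more than $\sqrt B$ nonzero entries for some $a\le s$.

Suppose the point $x$ of Step 3 is not crowded. By (3), at most $B$ clients have $g_{i,s+1}>0$. So $\nu_{s+1}$ is a nonnegative combination of at most $B$ secrets. Its coefficients sum to $m_{s+1}\ge B$, so one of them, say that of $\xi_i$, is at least $1$. By (5), $x$ belongs to the set
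$$E_i=\Big\{x:\ \mathrm{dist}\big(\xi_i,\ \mathrm{span}(x_{s+1},\ \xi_{i'}:i'\in J)\big)\le\beta\ \text{ for some }J\subseteq[n]\setminus\{i\}\text{ with }|J|<B\Big\}.$$

**Step 6) Privacy makes exposure unlikely.** Replace $f_i$ by $\frac12\|x\|^2$. The output on this neighboring instance is independent of $\xi_i$, given the other secrets. Apply Lemma 4 with $p=2B$ and $r=B$, and take a union bound over $J$. That output lies in $E_i$ with probability at most
$$(2n\beta)^B\le\frac1{100M}.$$
Now apply Definition 2 for each value of the secrets, and average. On the original instance,
$$\Pr\Big(\hat x\in\bigcup_{i\le n}E_i\Big)\le n\Big(\frac e{100M}+\delta\Big)\le0.12 .$$

**Step 7) Solve the Brouwer problem.** Suppose the method makes $Q$ queries and is $(k,\eta^{s+2})$-accurate. By Steps 5 and 6, its output is crowded with probability at least $0.9-0.12>2/3$. This holds for every $F$.

Given access to $F$, we draw the secrets ourselves and simulate the method. By Lemma 7(2), each of its queries costs at most $sP$ queries to $F$. By Lemma 7(2) and 7(4), a crowded output yields a solution of $F$ after at most $2sP$ more. Fact 1 gives
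$$(Q+2)\,sP\ge e^{c_0b}.$$
Since $b=\Omega(d^{1/4})$ and $sP=d^{O(1)}$, this forces $Q>\exp(cd^{1/4})$ for a suitable $c$ and all $d\ge C$.

A method within the query budget therefore has $\alpha>\eta^{s+2}=M^{-C_2(s+2)}$. Finally, $s+2=O(\ln k/\ln d)$ because $d\le k$. ∎

### D.3 Proof of Corollary 1

For unlimited queries, Theorem 1 attains $\ln(LR/\alpha)=\Omega(k/d^2)$. Theorem 2 gives
$$\ln(LR/\alpha)\le\max\{48k/d^2,\ 2\ln(100d)\}=O(k/d^2).$$

For bounded queries, Theorem 4 gives $\ln(LR/\alpha)=O(\ln M\ln k/\ln d)$. Conversely, run Algorithm 2 with $s=\lfloor\ln k/(2\ln(d+1))\rfloor$, which is $\Theta(\ln k/\ln d)$. For large $M$, both $(d+1)^s$ and $\kappa T$ are at most $\sqrt k$. The remaining factor in (1) is $O(d\ln^2M)$, which is at most $d^3\le\sqrt k$. So (1) holds. Theorem 3 then gives $\alpha\le LR\,(8/\sqrt M)^s$ with $O(\ln^2M)$ queries. ∎
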